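\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{The Complexity of Minimum Sensing Navigation\\ in Gaussian Belief Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum sensing navigation, as formulated by Pedram, Funada, and Tanaka, asks for a collision-free Gaussian belief path that minimizes a weighted sum of travel distance and information gain. We study its complexity among convex polyhedral obstacles in $\mathbb{R}^d$. The problem is NP-hard already in the plane. For every fixed $d$, we give a global approximation scheme whose error is a factor $1+\epsilon$ plus $\epsilon$ nats. It competes with all plans that have at most $K$ legs, obey size bounds given in binary, and keep each leg beyond a face of each obstacle. Its running time is polynomial in $K$, $1/\epsilon$, and the bit length of the input. The face condition can be dropped at a cost polynomial in the eccentricity of the plan's ellipsoids. The main tool is a sparsification theorem: the Kalman covariance of a random walk observed by $n$ scalar measurements is determined, within a factor polynomial in $n$, by $d2^{d+1}$ of them. We also settle two questions about growing $d$, under standard complexity hypotheses. When all magnitudes are polynomially bounded, the optimal exponent of the running time is $\Theta(d^2)$. On a given roadmap, the best approximation factor attainable in polynomial time is of order $d$.
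\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} mobile robot pays for motion and for perception, and its route determines both bills. Pedram, Funada, and Tanaka \cite{pft} expressed this trade-off geometrically. They equipped the space of Gaussian beliefs with a directed distance that adds the information gain to the travel distance, proved its triangle inequality, and posed navigation as a shortest path problem in that space. This paper asks how efficiently that problem can be solved.

\subsection{Motivation}
For Euclidean length the answer is classical. Shortest paths among polygons are computable in near-linear time \cite{hs}. Among polyhedra in $\mathbb{R}^3$ the problem is NP-hard \cite{cr}, but it has a fully polynomial approximation scheme \cite{pap}. We know of no comparable statement for minimum sensing navigation.

The covariance causes two new difficulties. First, it raises the dimension of the search space from $d$ to $d(d+3)/2$. Since the robot chooses its own sensors, and the best choice inside a fixed convex corridor solves a convex program, one may hope that the extra dimensions need not be searched. Second, covariance space is large even in the plane. Matrices with $L$-bit entries include exponentially many thin ellipses that are pairwise more than one nat apart. Hence no uniform discretization has polynomial size.

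\subsection{Related Work}
\subsubsection{Minimum sensing planners}
The planners of \cite{pft} sample means and covariances at random. The work \cite{zpt} proves asymptotic optimality of a PRM*-type planner as the number of samples grows. The work \cite{pt} fixes the number of legs and finds a local optimum by the convex-concave procedure. These are the closest earlier results. Neither gives a global guarantee in polynomial time or a lower bound.

\subsubsection{Belief space and chance-constrained planning}
With fixed sensors, covariances can be propagated along a roadmap \cite{pr,br}, and nearly dominated ones can be pruned \cite{vitus}. Requiring the confidence ellipsoid to lie beyond one face of each obstacle is the usual disjunctive safety test of chance-constrained planning \cite{bow}. Convexity of the information cost in the covariances underlies \cite{tanaka}.

\subsubsection{Hardness}
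Hardness is known for partially observed Markov decision processes \cite{ptsi}, planar planning with uncertain obstacles \cite{sa}, and sensor selection for Kalman filtering \cite{ye}. These results do not cover a known map with freely designed sensors. Encoding numbers as detours, as our planar reduction does, is familiar from bicriteria shortest paths \cite{amp}.

\subsection{Proposed Approach}
We regard each safety constraint on a route as a fictitious measurement. The Kalman filter driven by these measurements stays within a polynomial factor of a nearly optimal covariance plan. We show that a bounded number of its measurements determine this filter, again up to a polynomial factor. This gives a polynomial dictionary of covariances that serves all routes at once. A second fictitious filter describes how far each way point can move, and the same theorem discretizes the way points. Planning then reduces to graph search.

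For the lower bounds, the robot crosses parallel walls with windows. Each window restricts the covariance, which thereby stores the robot's earlier choices.

\subsection{Contribution}
The results are as follows.
\begin{itemize}
\item[(a)] We prove the sparsification theorem for Kalman filters of random walks (Theorem~\ref{th:core}). It needs no assumption on conditioning.
\item[(b)] In each fixed dimension, we approximate the best $K$-leg plan under the face test in time polynomial in $K$, $1/\epsilon$, and the input length, which includes binary size bounds on the plan (Theorem~\ref{th:scheme}). For the exact collision test of \cite{pft}, the time is also polynomial in an eccentricity bound (Corollary~\ref{co:exact}).
\item[(c)] We prove that the planar problem is NP-hard (Theorem~\ref{th:plane}).
\item[(d)] With magnitudes bounded by $N$, time $(N/\epsilon)^{O(d^2)}$ suffices, and the exponent is optimal under the Exponential Time Hypothesis (Theorem~\ref{th:exp}).
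\item[(e)] On a roadmap, the plans in (b) can be approximated within a factor $d$, plus $\epsilon$ nats, in time polynomial also in $d$. A factor $o(d)$ is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{th:factor}).
\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{sec:pre} reviews the distance, and Section~\ref{sec:form} states the computational problem. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:low} the lower bounds. Section~\ref{sec:con} lists open questions. Proofs are in the appendices.

\subsection{Notation and Convention}
We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Euclidean or spectral norm, and $\ln^+t=\max\{\ln t,0\}$. For $\Sigma\succeq0$, let $\E(z,\Sigma)=\{z+\Sigma g: g^\top\Sigma g\le1\}$. Rescaling all covariances lets us set the confidence parameter $\chi^2$ of \cite{pft} to one. Functions of $d$ in running times, including those hidden by $o(\cdot)$, are computable.

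\section{Preliminaries}\label{sec:pre}
\subsection{Assumed Dynamics and Distance}
A belief $b=(x,P)$ consists of a mean $x\in\mathbb{R}^d$ and a covariance $P\succ0$. Traveling a distance $\ell$ adds $\ell W$ to the covariance, where $W\succeq0$ is fixed. The information needed to pass from $P$ to $Q$ is
\begin{align}
\Delta(P,Q)&=\min_{0\prec R\preceq P,\;R\preceq Q}\tfrac12\ln\frac{\det P}{\det R}\nonumber\\
&=\tfrac12\sum_i\ln^+\lambda_i(Q^{-1}P),\label{eq:delta}
\end{align}
where the second form is \cite[Lemma 1]{pft}. For $\alpha>0$ and $\ell=\|x'-x\|$, set
\[
\mathcal{D}\big((x,P),(x',P')\big)=\ell+\alpha\Delta(P+\ell W,P').
\]
This function satisfies the triangle inequality \cite[Theorem 1]{pft}, and hence so does $\Delta$.

\subsection{Properties of the Information Cost}
By \eqref{eq:delta}, $\Delta(P,Q)$ is nondecreasing in $P$, nonincreasing in $Q$, and invariant under a common scaling. By eigenvalue interlacing, it does not increase on passing to corresponding principal submatrices. Also $\Delta(P,Q)\ge\frac12\ln(\det P/\det Q)$, with equality if $Q\preceq P$. For $t\ge1$ and $V\succeq0$, the triangle inequality gives
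\begin{align}
\Delta(tP,Q)&\le\Delta(P,Q)+\tfrac d2\ln t,\label{eq:scale}\\
\Delta(P+V,Q)&\le\Delta(P,Q)+\tfrac12\Tr(P^{-1}V).\label{eq:noise}
\end{align}

Fix $P_0$ and noises $V_k\succeq0$. The \emph{information} of a sequence $P_1,\dots,P_K$ is $\sum_k\Delta(P_{k-1}+V_k,P_k)$. The sequence is \emph{lossless} if $P_k\preceq P_{k-1}+V_k$ for all $k$. We use two known facts \cite{pft,tanaka}.

\begin{lemma}\label{le:basic}
(i) Every sequence $(P_k)$ has a lossless modification $(Q_k)$ with $Q_0=P_0$, $Q_k\preceq P_k$, and no greater information. (ii) Lossless sequences form a convex set, on which information is convex.
\end{lemma}
\begin{proof}
For (i), let $Q_k$ be the minimizer in \eqref{eq:delta} for the pair $(Q_{k-1}+V_k,P_k)$, and use monotonicity. For (ii), twice the information equals a constant, minus $\ln\det P_K$, plus terms of the form
\[
\ln\frac{\det(P+V)}{\det P}=\int_0^1\Tr\big(V(P+tV)^{-1}\big)\,dt .
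\]
Each term is convex.
\end{proof}

\section{Problem Formulation}\label{sec:form}
\subsection{Instances}
An instance consists of $W$, $\alpha$, a start $b_0=(x_0,P_0)$, a goal $b_g=(x_g,P_g)$, and finitely many obstacles. Each obstacle is given by inequalities $f(x)\le0$, where $f$ is affine with gradient $u_f\ne0$. We call these functions its \emph{faces}. Redundant faces are allowed, and obstacles may overlap or be unbounded. All data are rational, and $L$ denotes the total bit length of the input.

A belief $(x,P)$ is \emph{collision-free} if the interior of $\E(x,P)$ meets no obstacle. We assume this of $b_0$ and $b_g$. Since enlarging a covariance is free, the goal amounts to the target set $\{(x_g,P):P\preceq P_g\}$.

\subsection{Belief Paths and Belief Chains}
A \emph{feasible path} is a curve $\gamma(t)=(x(t),P(t))$ of collision-free beliefs from $b_0$ to $b_g$, with $x(t)$ continuous. Its cost $c(\gamma)$ is the supremum of $\sum_k\mathcal{D}(\gamma(t_{k-1}),\gamma(t_k))$ over partitions. The problem of \cite{pft} is to minimize $c(\gamma)$. We denote the infimum by $\mathrm{OPT}$.

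A \emph{chain} is a sequence $b_0,\dots,b_K=b_g$, with cost $\sum_k\mathcal{D}(b_{k-1},b_k)$. Its $k$-th \emph{leg} consists of the beliefs
\begin{align*}
x_k[\lambda]&=(1-\lambda)x_{k-1}+\lambda x_k,\\
P_k[\lambda]&=P_{k-1}+\lambda\|x_k-x_{k-1}\|W,\qquad 0\le\lambda\le1 .
\end{align*}
Legs of length zero are allowed. The chain is collision-free if all these beliefs are. Such a chain traces a feasible path, whose cost is no greater by the triangle inequality.

The chain is \emph{certified} if, for every leg and every obstacle, some face $f$ of that obstacle satisfies
\begin{equation}\label{eq:cert}
f(x_k[\lambda])\ge\sqrt{u_f^\top P_k[\lambda]u_f}\quad\text{for all }\lambda\in[0,1].
\end{equation}
Certified chains are collision-free. A \emph{$(K,\rho)$-chain} has at most $K$ legs and satisfies $P_k\succeq\rho I$ and $\|x_k\|\le1/\rho$ for all $k$. The number $\rho>0$ is written in binary and counted in $L$, so it may be exponentially small.

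\begin{remark}
An algorithm that prints a chain cannot run in time polynomial in $L$ alone. For $W=I$, a corridor of length $\ell$ and half-width $r$ requires on the order of $\ell/r^2$ legs. We therefore allow time polynomial in $K$.
\end{remark}

\section{Algorithm}\label{sec:alg}
\subsection{Sparsification of the Kalman Filter}
Let $\mathbf{x}(\tau)$ be a Brownian motion in $\mathbb{R}^d$ with Gaussian initial covariance $Z\succeq0$ and covariance $V\succeq0$ per unit time. At times $0\le\tau_1\le\dots\le\tau_n$ we observe $u_i^\top\mathbf{x}(\tau_i)$ with independent Gaussian errors of variances $\beta_i>0$. Let $R$ be the posterior covariance of $\mathbf{x}(\tau_{n+1})$, where $\tau_{n+1}\ge\tau_n$.

\begin{theorem}\label{th:core}
Suppose $n\ge1$ and $R\succ0$. There is a set of at most $d2^{d+1}$ of the measurements whose posterior covariance $R'$ satisfies
\[
R\preceq R'\preceq d\,n^{c_d}R,\qquad c_d=2^{d+3}\ln(2d+3).
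\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:core}.
\end{proof}

For $V=0$, statements of this kind follow from Carath\'eodory's theorem. With motion noise, nearly parallel measurements taken close in time can reveal a direction that neither reveals alone. The proof must preserve such cancellations at every time scale.

\subsection{The Dictionary}
Fix $d$, and let $c$ be a large constant depending on $d$. Put
\begin{gather*}
\delta=\Big(\frac{\epsilon}{2KL}\Big)^{c},\qquad \eta=\frac{\delta}{8(K+1)},\qquad\theta=1-5\delta,\\
B=\lceil c(L+\log_2(K/\delta))\rceil .
\end{gather*}
A \emph{short filter} is a filter as in Theorem~\ref{th:core} with the following properties.
\begin{itemize}
\item Its prior mean is $x_0$, and $(Z,V)$ is $(P_0,W)$ or $(0,I)$.
\item It has at most $d2^{d+1}$ measurements. Each observes a face $f(\mathbf{x})$ and reports the value zero.
\item Its variances and its nonzero time gaps are powers of two in $[2^{-B},2^B]$.
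\end{itemize}
For each short filter with posterior mean $z$ and covariance $R\succ0$, compute a rational $F$ with $FF^\top\preceq R\preceq4FF^\top$. The \emph{dictionary} contains all points $z+Fy$ and all matrices $FYF^\top$ with $Y\succ0$, where the entries of $y$ and $Y$ are multiples of $1/G$ in $[-G,G]$. Here $G=(KL/\delta)^{2^{O(d)}}$ is a sufficiently large integer.

\subsection{Graph Search}
Build a graph with layers $0,\dots,K$. The first layer is the single node $(x_0,0,P_0)$, and the last is $(x_g,0,P_g)$. Every other layer contains all triples $(z,\Sigma,P)$ from the dictionary. A node asserts that every point of $\E(z,\Sigma)$ can be reached with covariance close to $P$.

An edge from $(z,\Sigma,P)$ to $(z',\Sigma',P')$ in the next layer carries a label $(\ell,v)$. Here $\ell$ is a power of $1+\delta$ in $[2^{-B},2^B]$, the entries of $v$ are multiples of $\eta\ell/d$, and $\|v\|\le(1-\delta)\ell$. The edge is present if:
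\begin{itemize}
\item[(E1)] $\E(z',\Sigma')\subseteq\E(z+v,\Sigma+\delta^2\ell^2I)$;
\item[(E2)] every obstacle has a face $f$ with
\[
f((1-\lambda)x+\lambda x')\ge\sqrt{\theta\,u_f^\top(P+\lambda\ell W)u_f}
\]
for all $x\in\E(z,\Sigma)$, $x'\in\E(z',\Sigma')$, and $\lambda\in[0,1]$;
\item[(E3)] $2^{-B}\ell W\preceq P$.
\end{itemize}
Its weight is $\ell+\alpha\Delta(P+\ell W,P')$, computed within $\alpha\delta$. The algorithm finds a shortest path through the layers. It then recovers way points in a backward pass and inserts a little extra sensing to remove the factor $\theta$. Both steps are given in Appendix~\ref{ap:scheme}.

\begin{theorem}\label{th:scheme}
Fix $d$. Given an instance, $K$, $\rho$, and $\epsilon\in(0,1)$, the algorithm runs in time polynomial in $L$, $K$, and $1/\epsilon$. If some certified $(K,\rho)$-chain has cost $J$, it returns a collision-free chain of cost at most $(1+\epsilon)J+\epsilon\alpha$.
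\end{theorem}

\begin{corollary}\label{co:exact}
Fix $d$, and let $\kappa\ge1$ be given. In time polynomial in $L$, $K$, $1/\epsilon$, and $\kappa$, the same guarantee is achievable against every collision-free $(K,\rho)$-chain whose matrices $P_k[\lambda]$ have condition number at most $\kappa^2$.
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:scheme} for both statements.
\end{proof}

The returned chain may have more than $K$ legs. The degree of the polynomial grows quickly with $d$, so these results establish tractability and do not describe a practical planner.

\section{Lower Bounds}\label{sec:low}
\subsection{Hardness in the Plane}
\begin{theorem}\label{th:plane}
Deciding whether $\mathrm{OPT}$ is at most a given rational number is NP-hard for $d=2$. This holds even if $P_0=I$, $W$ is a multiple of $I$, and the obstacles are axis-parallel rectangles.
\end{theorem}
\begin{proof}
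See Appendix~\ref{ap:plane}.
\end{proof}

The reduction has an exponentially small gap, and its witnesses are certified chains with polynomially many legs. Hence $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ in Theorem~\ref{th:scheme} unless $\mathrm{P}=\mathrm{NP}$.

\subsection{The Exponent of the Running Time}
Consider the following \emph{bounded task}. We are given $\epsilon\in(0,1)$, a number $N$, and an instance in which $L$, $\alpha$, $\|W\|$, and $1/\|x_g-x_0\|$ are at most $N$. We must return a collision-free chain of cost at most $(1+\epsilon)c(\gamma)$ for every feasible path $\gamma$ with $c(\gamma)\le N$ and $I/N\preceq P(t)\preceq NI$.

The Exponential Time Hypothesis (ETH) says that 3-SAT on $\nu$ variables needs time $2^{\Omega(\nu)}$. Its strong form (SETH) says that no $a<1$ allows time $O(2^{a\nu})$ for $q$-SAT for all $q$.

\begin{theorem}\label{th:exp}
(i) The bounded task is solvable in time $(N/\epsilon)^{O(d^2)}$.

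(ii) Under ETH, it is not solvable in time $\phi(d)(N/\epsilon)^{o(d^2)}$ for any $\phi$.

(iii) Under SETH, it is not solvable in time $\phi(d)N^{o(d^2)}\epsilon^{-ad^2}$ for any $\phi$ and any $a<1/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:dim}.
\end{proof}

A grid over positions alone has $(N/\epsilon)^{O(d)}$ points. The exponent $d^2/2$ in (iii) is, to leading order, the dimension of the belief space. In this sense the covariance dimensions must be searched.

\subsection{The Best Factor in Polynomial Time}
Now suppose the input includes a \emph{roadmap}, that is, a directed graph of rational way points. A chain follows the roadmap if each leg is an edge or stays at a vertex.

\begin{theorem}\label{th:factor}
Let $d\ge2$ be part of the input. Let $J$ be the cost of any certified $(K,\rho)$-chain that follows the roadmap.

(i) A collision-free chain of cost at most $dJ+\epsilon\alpha$ can be found in time $(KL/\epsilon)^{O(1)}$.

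(ii) Let $r(d)=o(d)$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm with running time $\phi(d)(KL)^{O(1)}$ always finds one of cost at most $r(d)(J+\alpha)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:dim}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}
Charging for information makes planar shortest paths NP-hard. Nevertheless, $K$-leg plans under the face test can be optimized globally, to any inverse polynomial accuracy, in every fixed dimension. For growing dimension, the exponent $d^2$ and the factor $d$ are both of the right order under standard hypotheses. Several questions remain open.
\begin{itemize}
\item Can the dependence on $\kappa$ in Corollary~\ref{co:exact} be made logarithmic?
\item Can the degree in Theorem~\ref{th:scheme} be made polynomial in $d$?
\item Does a similar scheme exist under the sensor constraints of \cite{pft}? Our rounding uses the freedom to shrink a covariance slightly in every direction.
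\end{itemize}

\appendices
\section{Proof of Theorem~\ref{th:core}}\label{ap:core}
Fix $g\in\mathbb{R}^d$. Estimate $g^\top\mathbf{x}(\tau_{n+1})$ by the combination of the centered measurements with coefficients $a_i$. Put $\tau_0=0$, $h_j=g-\sum_{i>j}a_iu_i$, and $|h|=(h^\top Vh)^{1/2}$. The error variance is
\begin{equation}\label{eq:var}
h_0^\top Zh_0+\sum_{j=0}^n(\tau_{j+1}-\tau_j)|h_j|^2+\sum_{i=1}^n\beta_ia_i^2 .
\end{equation}
Start from optimal coefficients, for which \eqref{eq:var} equals $g^\top Rg$. Let $C=2^{d+1}$.

\emph{Removing a measurement from a block.} Consider $C$ consecutive measurements, and the consecutive indices $j$ of the vectors $h_j$ that they join. There are more than $2^{d+1}$ such indices. Pick one minimizing $|h_j|$, delete it, and keep the longer of the two remaining intervals. Repeat until $d+2$ indices have been picked, which is possible because the interval retains at least $2^{d+1-i}$ indices after $i$ picks. (This descends a Cartesian tree \cite{vui}.)

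Sort the picks as $j_0<\dots<j_{d+1}$, and let $j_p$ be the last one picked. By construction,
\begin{equation}\label{eq:min}
|h_{j_b}|\le|h_j|\quad\text{for every $j$ between $j_b$ and $j_p$.}
\end{equation}
The $d+1$ vectors $w_b=h_{j_b}-h_{j_{b-1}}$ are linearly dependent. Write $\sum_bt_bw_b=0$ with all $|t_b|\le1$ and some $t_b=1$. Multiply $a_i$ by $1-t_b$ for $j_{b-1}<i\le j_b$. At least one coefficient vanishes, and none more than doubles in size.

The vectors $h_j$ with $j\le j_0$ or $j\ge j_{d+1}$ are unchanged. For $j_{b-1}<j\le j_b$, the vector $h_j$ decreases by
\[
\sum_{e<b}t_ew_e+t_b(h_j-h_{j_{b-1}})
=-\sum_{e>b}t_ew_e-t_b(h_{j_b}-h_j).
\]
Use the left side if $b\le p$ and the right side otherwise. By \eqref{eq:min}, each of its at most $d+1$ terms has seminorm at most $2|h_j|$. Thus $|h_j|$ grows by a factor of at most $2d+3$.

\emph{Iteration.} Discard measurements with zero coefficient, and suppose $m\ge C$ remain. Apply the step above to $\lfloor m/C\rfloor$ disjoint consecutive blocks at once. The modifications do not interact, because the vectors at the ends of each block are unchanged. In particular $h_0$ is unchanged. So \eqref{eq:var} grows by a factor of at most $(2d+3)^2$, while at most $(1-\frac1{2C})m$ measurements survive. After at most $2C\ln n$ rounds, fewer than $C$ remain, and the variance is at most $n^{c_d}g^\top Rg$.

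Do this for the $d$ columns $g$ of $R^{-1/2}$, and keep every measurement that survives for some column. Then $\Tr(R^{-1}R')\le d\,n^{c_d}$, which gives the upper bound. Discarding measurements cannot reduce a posterior covariance, so $R\preceq R'$. \qed

\section{Proof of Theorem~\ref{th:scheme} and Corollary~\ref{co:exact}}\label{ap:scheme}
\subsection{Preparation}
A \emph{draft} is a sequence of beliefs $(x_k,P_k)$ from $b_0$ to $b_g$, with nominal lengths $\ell_k\ge\|x_k-x_{k-1}\|$ such that $2^{-B}\ell_kW\preceq P_{k-1}$. For a draft we put $P_k[\lambda]=P_{k-1}+\lambda\ell_kW$. Its cost is $\sum_k(\ell_k+\alpha\Delta(P_k[1],P_k))$.

\begin{lemma}\label{le:draft}
Let $\delta\le1/20$ and $\theta=1-5\delta$. A draft with $K$ legs can be turned into a chain along the same polygon, with $O(KB)$ legs and additional cost $O(\alpha dKB\delta)$. After an initial leg of length zero, the covariance of this chain at $x_k[\lambda]$ is at most $\theta P_k[\lambda]$.
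\end{lemma}
\begin{proof}
Let $\theta'=2\theta-1$. First shrink $P_0$ to $\theta'P_0$. On leg $k$, place way points at $\lambda=0,2^{-B},2^{1-B},\dots,\frac12$, with covariances $\theta'P_k[\lambda]$. End at $b_g$.

If $\mu$ is the last of these parameters before $\lambda$, then $(\lambda-\mu)\ell_kW\preceq\frac12P_k[\lambda]$. So the covariance at $\lambda$ is at most
\[
\theta'P_k[\lambda]+(1-\theta')(\lambda-\mu)\ell_kW\preceq\theta P_k[\lambda].
\]
By \eqref{eq:scale}, each way point adds $O(d\delta)$ to the information of the draft.
\end{proof}

\subsection{Running Time and Soundness}
For fixed $d$, the numbers of short filters, dictionary entries, and labels are polynomial, as are their bit lengths. Conditions (E1)--(E3) reduce to sentences about polynomials of bounded degree in $O(d)$ real variables. These are decidable in polynomial time \cite{ren}.

Given a path in the graph, construct way points backward from $x_g$. Suppose $x'\in\E(z',\Sigma')$ has been constructed. Put
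\[
g=(\Sigma+\delta^2\ell^2I)^{-1}(x'-z-v),\qquad x=z+\Sigma g .
\]
By (E1), $g^\top\Sigma g+\delta^2\ell^2\|g\|^2\le1$. Hence $x\in\E(z,\Sigma)$ and
\[
\|x'-x\|=\|v+\delta^2\ell^2g\|\le\ell .
\]
The pass ends at $x_0$, because the first node has $\Sigma=0$. It composes $K$ rational affine maps, so bit lengths stay polynomial. By (E3) we obtain a draft whose cost is the weight of the path. By (E2), Lemma~\ref{le:draft} turns it into a collision-free chain.

\subsection{Existence of a Light Path}
Let $(x_k,P_k)$ be a certified $(K,\rho)$-chain of cost $J$. Repeating $b_0$, assume that it has exactly $K$ legs. Let $\mathcal{F}_k$ contain one face per obstacle certifying leg $k$. We construct a path of weight at most $(1+3\delta)J+O(\alpha dKB\delta)$. The theorem then follows from the choice of $\delta$.

\subsubsection{Lengths}
Let $\ell_*=\delta\min\{\alpha,\rho/(1+\Tr W)\}$. Let $\ell_k$ be the least power of $1+\delta$ that is at least both $\ell_*$ and $\|x_k-x_{k-1}\|/(1-\delta)$. Then $\ell_k\le(1+3\delta)\|x_k-x_{k-1}\|+2\ell_*$, and
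\begin{equation}\label{eq:nominal}
P_{k-1}+\lambda\ell_kW\preceq(1+3\delta)\big(P_{k-1}+\lambda\|x_k-x_{k-1}\|W\big).
\end{equation}
From now on use the noises $V_k=\ell_kW$. By \eqref{eq:scale}, this adds $O(dK\delta)$ to the information.

\subsubsection{Two filters}
Put $R_0=P_0$ and $S_0=0$. For $1\le k<K$, define
\begin{align*}
R_k^{-1}&=(R_{k-1}+V_k)^{-1}+\sum_{f\in\mathcal{F}_{k+1}}\frac{u_fu_f^\top}{u_f^\top P_ku_f},\\
S_k^{-1}&=(S_{k-1}+\ell_k^2I)^{-1}+\sum_{f\in\mathcal{F}_k\cup\mathcal{F}_{k+1}}\frac{u_fu_f^\top}{f(x_k)^2}.
\end{align*}
Also put $R_K^{-1}=(R_{K-1}+V_K)^{-1}+P_g^{-1}$.

For $1\le k<K$, both $R_k$ and $S_k$ are posterior covariances as in Theorem~\ref{th:core}, with at most $2KL$ measurements. By \eqref{eq:cert} and the bounds involving $\rho$, all variances and all nonzero sums of gaps lie in $[2^{-B},2^B]$. Apply Theorem~\ref{th:core}, then round the variances and nonzero gaps up to powers of two. By \eqref{eq:var}, rounding at most doubles the covariance. So for $X=R_k$ or $X=S_k$, some short filter has a covariance $R$ with
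\begin{equation}\label{eq:short}
X\preceq R\preceq2d(2KL)^{c_d}X .
\end{equation}
Consequently, any matrix within a polynomial factor of $X$ has the form $FYF^\top$ with $Y$ and $Y^{-1}$ polynomially bounded. For large $G$, the dictionary approximates it to any required inverse polynomial relative error.

\subsubsection{Covariances}
Let $(Q_k)$ be the lossless modification of $(P_k)$. We have
\[
\Tr\big((R_{k-1}+V_k)^{-1}(Q_{k-1}+V_k)\big)\le\Tr(R_{k-1}^{-1}Q_{k-1})+d .
\]
Each measurement adds at most one to $\Tr(R_k^{-1}Q_k)$, since $Q_k\preceq P_k$. By induction, $Q_k\preceq K(d+L)R_k$ for $k<K$.

Set $\bar Q_k=(1-\delta)Q_k+\delta R_k$. For $k<K$,
\[
\delta R_k\preceq\bar Q_k\preceq K(d+L)R_k ,
\]
and $u_f^\top\bar Q_ku_f\le u_f^\top P_ku_f$ for $f\in\mathcal{F}_{k+1}$. Also $\bar Q_K\preceq P_g$.

The sequence $(R_k)$ is lossless and has eigenvalues in $[2^{-B},2^B]$, so its information is $O(dKB)$. By Lemma~\ref{le:basic}(ii), mixing it in adds only $O(dKB\delta)$.

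By \eqref{eq:short}, for $1\le k<K$ the dictionary contains $\tilde P_k$ with $(1-\delta)\bar Q_k\preceq\tilde P_k\preceq\bar Q_k$. Put $\tilde P_0=P_0$ and $\tilde P_K=P_g$. This rounding adds $O(dK\delta)$ to the information. Condition (E3) holds because $R_k\succeq\rho I/(1+KL)$.

\subsubsection{Way points}
Fix $1\le k<K$. Let $z$ and $R$ be the mean and covariance of the short filter associated with $S_k$. For a trajectory from $x_0$, sum its squared increments divided by that filter's gaps, and its squared face values divided by that filter's variances. The minimum of this energy over trajectories ending at $x$ is $(x-z)^\top R^{-1}(x-z)$ plus a nonnegative constant.

The given chain has energy at most $K+d2^{d+1}$, by Cauchy--Schwarz on each merged gap. Hence $x_k=z+Fy$ with $\|y\|^2\le4(K+d2^{d+1})$. Put $r_k=\delta-4\eta(k+1)$, so that $r_k\ge\delta/2$. By \eqref{eq:short}, the dictionary contains $z_k$ and $\Sigma_k$ with
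\[
z_k\in\E(x_k,\eta^2S_k),\qquad r_k^2S_k\preceq\Sigma_k\preceq(r_k+\eta)^2S_k .
\]
For $k=0$ and $k=K$, take $z_k=x_k$ and $\Sigma_k=0$. Obtain $v_k$ by rounding the entries of $x_k-x_{k-1}$ toward zero. The error has norm at most $\eta\ell_k$.

With $A=S_{k-1}+\ell_k^2I$ and $r_{k-1}=r_k+4\eta$, we get
\begin{align*}
\E(z_k,\Sigma_k)&\subseteq\E\big(x_k,(r_k+2\eta)^2A\big)\\
&\subseteq\E(z_{k-1}+v_k,\;r_{k-1}^2A)\\
&\subseteq\E(z_{k-1}+v_k,\;\Sigma_{k-1}+\delta^2\ell_k^2I).
\end{align*}
This is (E1).

For $1\le k<K$ we also have $\E(z_k,\Sigma_k)\subseteq\E(x_k,\delta^2S_k)$, and $u_f^\top S_ku_f\le f(x_k)^2$ for $f\in\mathcal{F}_k\cup\mathcal{F}_{k+1}$. So each such face is at least $(1-\delta)f(x_k)$ on $\E(z_k,\Sigma_k)$. The same is trivially true at $k=0$ and $k=K$. Now (E2) follows from \eqref{eq:cert}, \eqref{eq:nominal}, and $\theta(1+3\delta)\le(1-\delta)^2$. The nodes $(z_k,\Sigma_k,\tilde P_k)$ form the required path. \qed

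\subsection{Proof of Corollary~\ref{co:exact}}
We add redundant faces. For fixed $d$, an obstacle $O$ has polynomially many normal cones. In each cone, choose polynomially many rational vectors $u'$ such that every unit vector of the cone is within $\delta/\kappa$ of one of them. Linear programming on the cells of a grid finds such vectors. Add the faces $f(x)=u'^\top x-\max_{o\in O}u'^\top o$.

Let $(x,P)$ be collision-free with condition number at most $\kappa^2$. Let $o\in O$ be nearest to $x$ in the norm defined by $P^{-1}$. The unit vector $u$ along $P^{-1}(x-o)$ is normal to $O$ at $o$, and
\[
u^\top(x-o)\ge\sqrt{u^\top Pu},\qquad\|x-o\|\le\kappa\,u^\top(x-o).
\]
For the nearby $u'$ in the same cone,
\[
f(x)=u'^\top(x-o)\ge\frac{1-\delta}{1+\delta}\sqrt{u'^\top Pu'}\ge\sqrt{\theta\,u'^\top Pu'} .
\]
Along a leg, each face satisfies $f\ge(\theta u_f^\top Pu_f)^{1/2}$ on at most two closed intervals of $\lambda$.

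Apply Lemma~\ref{le:draft} to the competing chain. Subdivide its legs at the endpoints of all these intervals, without sensing there. This gives a certified $(K',\rho/2)$-chain starting at $(x_0,\theta'P_0)$, where $K'$ is polynomial. Apply Theorem~\ref{th:scheme} from that belief with accuracy $\epsilon/2$, and prepend the leg of length zero. \qed

\section{Proof of Theorem~\ref{th:plane}}\label{ap:plane}
\subsection{Construction}
Take a Subset Sum instance with positive integers $A_1,\dots,A_n$ of sum $A$, and a target $0\le A_0\le A$. Put $a_j=A_j/A$, $t=A_0/A$, and $\mu=1/(4n+4)$. Define $h_j>0$ and $g_j$ by
\begin{align*}
2\sqrt{1+h_j^2}&=2+a_j,\\
\ln(2+2/g_j)&=\ln(3+a_j)+(1+\mu)a_j .
\end{align*}
Then $A^{-1/2}\le h_j<2$ and $1/6<g_j<2$. Let $\eta$ be a small constant multiple of $\mu/(nA)$. Put $H=n+2$ and $T=\lceil H/\eta\rceil$.

Use coordinates $(s,y)$. Enclose $[-T,(2n+1)T]\times[-3T,3T]$ by four rectangles. For $i=1,\dots,2n$, place a wall $|s-iT|\le H$ across this box, pierced by horizontal windows.
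\begin{itemize}
\item Each even wall has one window, $|y|<1$.
\item Wall $2j-1$ has a \emph{direct} window $|y|<\sqrt{g_j}$ and a \emph{detour} window $|y-h_jT|<H$.
\end{itemize}
Here $h_j$ and $\sqrt{g_j}$ are replaced by rationals within $\eta$. Set $W=I/T$, $\alpha=2T$, $b_0=(0,I)$, and
\[
b_g=\big((2nT,0),\ \operatorname{diag}(1+2n+t,\,1)\big).
\]
Measure lengths and costs in units of $T$. A step of length $\ell$ then costs $\ell+2\Delta(P+\ell I,P')$. Let
\[
J_*=\sum_j\big(2+\ln(2+2/g_j)\big)-\mu t .
\]

\subsection{Lower Bound on Every Path}
Sample a feasible path when it first reaches each line $s=iT$ with $1\le i<2n$, and at its end. Let $D$ be the set of $j$ whose sample lies in the detour window, and put $S=\sum_{j\in D}a_j$. The two steps adjacent to wall $2j-1$ have length $1+O(\eta)$ if $j\notin D$, and $1+a_j/2+O(\eta)$ otherwise. Call the step lengths $\ell_i$.

Pass to the lossless modification $(Q_i)$. Since $Q_i\preceq(2n+3)I\prec H^2I$, the $i$-th open ellipse lies within the thickness of its wall, and hence inside one window. So its $y$-variance is at most the squared half-width of that window.

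Conjugating every $Q_i$ by $\operatorname{diag}(1,-1)$ preserves losslessness and information. By Lemma~\ref{le:basic}(ii), replacing each $Q_i$ by its diagonal does not increase the information. Each coordinate, with variances $q_0=1,q_1,\dots,q_{2n}$, then contributes the nonnegative cost
\begin{equation}\label{eq:scalar}
\sum_{i=0}^{2n-1}\ln(1+\ell_{i+1}/q_i)-\ln q_{2n}.
\end{equation}
This expression is decreasing in every $q_i$. The following estimates hold up to a total error $O(n\eta)$.

For the coordinate $y$, we have $q_i\le1$ at even $i$. Also $q_{2j-1}\le g_j$ if $j\notin D$, and $q_{2j-1}\le1+\ell_{2j-1}$ always. So stage $j$ contributes at least $\ln(2+2/g_j)$ if $j\notin D$, and at least $\ln(3+a_j)$ otherwise. Including travel, a detour therefore saves $\mu a_j$.

For the coordinate $s$, we have $q_i\le1+\ell_1+\dots+\ell_i$ and $q_{2n}\le1+2n+t$, so \eqref{eq:scalar} telescopes. In total, the path costs at least
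\begin{multline}\label{eq:planar}
J_*+\mu(t-S)+\ln^+\frac{1+2n+S}{1+2n+t}-O(n\eta)\\
\ge J_*+\mu|S-t|-O(n\eta).
\end{multline}
The last step uses that the logarithm has slope at least $2\mu$ in $S\in[0,1]$.

\subsection{A Matching Chain}
Suppose $S=t$ for some set $D$. Cross the corresponding windows along their center lines, from $s=iT-2H$ to $s=iT+2H$, and stop at the goal. Join consecutive crossings by straight legs. At the start of each crossing, reduce only the $y$-variance, and only as much as is needed to fit until the crossing ends. At the goal, reduce the $s$-variance if necessary.

All ellipses have radius less than $H$, so the chain is certified. Its variances meet the bounds used above within $O(\eta)$ for $y$. The final reduction in $s$ costs $O(n\eta)$. Its cost is therefore $J_*+O(n\eta)$.

If no subset has $S=t$, then \eqref{eq:planar} gives $\mathrm{OPT}\ge J_*+\mu/A-O(n\eta)$. A rational threshold near $J_*+\mu/(2A)$ separates the two cases. All numbers have polynomial bit length. \qed

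\section{Proof of Theorems~\ref{th:exp} and~\ref{th:factor}}\label{ap:dim}
\subsection{Walls with Windows}
Let $n=d-1$ and $p\in[1,2]$. An \emph{option} is a finite set of rational inequalities $u^\top Qu\le\beta$, with $u\ne0$ and $\beta>0$, on an $n\times n$ matrix $Q\succ0$. Suppose we have $m$ stages, each offering between one and $q$ options. A \emph{selection} chooses one option per stage. Its \emph{value} is the infimum of $\Delta(pI,Q)$ over matrices $Q$ satisfying all chosen inequalities.

\begin{lemma}\label{le:walls}
For $\eta\in(0,1]$, one can construct in polynomial time an instance in $\mathbb{R}^d$ and a roadmap with the following properties.

(i) If $Q\preceq pI$ satisfies a selection, some certified chain with $O(m)$ legs follows the roadmap and costs at most $\alpha(\Delta(pI,Q)+\eta)$. Its covariances lie between $\lambda_{\min}(Q)I$ and $4I$.

(ii) The windows first crossed by a feasible path $\gamma$ define a selection of value at most $c(\gamma)/\alpha+\eta$.

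Moreover, $\alpha=O(mq/\eta)$, $\|W\|\le1$, and $\|x_g-x_0\|\ge1$.
\end{lemma}
\begin{proof}
Use coordinates $(s,y)\in\mathbb{R}\times\mathbb{R}^n$. For each inequality choose a rational $r>0$ with
\[
(1+\eta/n)\beta\le r^2\le(1+2\eta/n)\beta .
\]
Wall $j$ is the slab $|s-10j|\le2$. Its $o$-th option is a window with cross-section
\[
6oe_1+\{y\in(-2,2)^n:|u^\top y|<r\text{ for each inequality}\}.
\]
To write the wall as a union of convex obstacles, cut it into the columns $|y_1-6o|\le3$ and two outer pieces. Intersect each column with each closed half-space complementary to a side of its window.

Let $\ell_0=(m+1)(10+6q)$ and $\alpha=\ell_0/\eta$. Let $W=wI$, where $0<w\ell_0\le1$ and $w\ell_0\|u\|^2\le\eta\beta/n$ for every inequality. Set $b_0=((5,0),pI)$ and $b_g=((10m+5,0),4I)$. The roadmap contains the axis of each window from $s=10j-5$ to $s=10j+5$. It also contains all edges between its vertices, including start and goal, that share a value of $s$.

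For (i), shrink to $\operatorname{diag}(p,Q)$ at the start, and follow the selected windows without further sensing. The length is at most $\ell_0=\alpha\eta$. Every ellipsoid has radius less than $2$ and satisfies the selected window bounds. Hence each leg is separated from each obstacle by a slab face, a column face, or a window face.

For (ii), sample $\gamma$ when it first reaches each plane $s=10j$. Deleting the noise does not increase the information. Lemma~\ref{le:basic}(i) then gives $pI\succeq Q_1\succeq\dots\succeq Q_m$, each below the sampled covariance, with $\alpha\Delta(pI,Q_m)\le c(\gamma)$. The $j$-th open ellipsoid has radius less than $2$, so it lies inside one window. Thus the $y$-block of $Q_j$, and hence that of $Q_m$, satisfies $u^\top Qu\le r^2$ for this window. Divide the $y$-block of $Q_m$ by $1+2\eta/n$ and apply \eqref{eq:scale}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exp}(ii) and (iii)}
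Consider a constraint satisfaction problem with variables $z_{ij}\in\{1,\dots,M\}$, for $1\le i<j\le n$. Put $\tau=1/(2n^2M^2)$ and $p=1+n\tau M$. Make one stage per constraint, with one option per assignment that satisfies it. The option contains $Q_{ii}\le1$ for all $i$. For each variable that it assigns, it also contains the two inequalities
\begin{equation}\label{eq:store}
(e_i\pm e_j)^\top Q(e_i\pm e_j)\le2\pm2\tau z_{ij}.
\end{equation}
Let $b=\frac n2\ln p$, so that $b\le n^2\tau M/2$.

Given a solution, let $Q=I+Z$, where $Z$ is symmetric with zero diagonal and entries $\tau z_{ij}$. Then $Q$ satisfies the corresponding selection. Since $\|Z\|\le n\tau M\le\frac12$, we have $\frac12I\preceq Q\preceq pI$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$ and $\Tr Z=0$, we get
\[
\Delta(pI,Q)\le b+\tfrac12\Tr Z^2\le b+\tau/4 .
\]

If there is no solution, every selection gives some variable two values $z>z'$. Add the minus case of \eqref{eq:store} for $z$ to the plus case for $z'$. This yields $Q_{ii}+Q_{jj}\le2-\tau$. Hence $\ln\det Q\le\Tr Q-n\le-\tau$, and the value is at least $b+\tau/2$.

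Apply Lemma~\ref{le:walls} with $\eta=\tau/16$. Accuracy $\epsilon=1/(9n^2M)$ distinguishes the two cases. We can take $N$ to be a fixed polynomial in $d$, $M$, and the total number of options.

For (ii), $k$-Clique on $M$ vertices is such a problem, with $k$ variables and at most $k^2M^2$ options. It fits in dimension $d=O(\sqrt k)$. The assumed algorithm would solve it in time $\phi'(k)M^{o(k)}$, which contradicts ETH \cite{chkx}.

For (iii), split the $\nu$ variables of a $q$-SAT formula into $k=n(n-1)/2$ blocks, as in \cite{pw}. Then $M=2^{\lceil\nu/k\rceil}$, each clause has at most $M^q$ options, and $N=(d\nu M)^{O(q)}$. For fixed $q$ and $d$, the assumed algorithm takes time $2^{(2a+\xi)\nu}$, up to a polynomial factor, where $\xi\to0$ as $d\to\infty$. Choosing $d$ large for each $q$ contradicts SETH. \qed

\subsection{Proof of Theorem~\ref{th:exp}(i)}
Note that $d\le N$. Let $\delta$ be a small constant multiple of $\epsilon/N^6$, and let $h=\delta/(20N^2)$. The mean of $\gamma$ has length at most $N$. Sample $\gamma$ with $K\le2N/h$ steps of length at most $h$. The sampled chain $(x_k,P_k)$ costs at most $c(\gamma)$.

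Multiply its covariances by $1-\delta$. Round all but the first and last beliefs to a fixed grid. Take the grid so fine that means move by at most $\delta h/N$ and covariances change by a factor within $1\pm\delta h/N$. Add legs of length zero from $b_0$ and to $b_g$.

On the leg leaving the $k$-th sample, the mean stays within $2h$ of $x_k$, and the covariance is at most $(1-\delta/2)P_k$. Since $\sqrt{1-\delta/2}+2h\sqrt N<1$, its ellipsoids lie inside $\E(x_k,P_k)$. So the chain is collision-free.

The length grows by $O(\delta)$. After undoing the common scaling by $1-\delta$, the total additional noise is $O(\delta N)W$. By \eqref{eq:scale} and \eqref{eq:noise}, the information grows by $O(d\delta N^3)$. The cost therefore grows by $O(\delta N^5)$, which is at most $\epsilon/(2N)\le\epsilon c(\gamma)/2$.

The relevant part of the grid has $(N/\epsilon)^{O(d^2)}$ beliefs. Each collision test involves $O(d)$ real variables and takes time $(N/\epsilon)^{O(d)}$ \cite{ren}. A shortest path search with sufficiently accurate weights completes the proof. \qed

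\subsection{Proof of Theorem~\ref{th:factor}}
(i) Let $(x_k,P_k)$ be the competing chain, with leg lengths $\ell_k$ and information terms $\Delta_k$. Put $P'_0=P_0$ and $P'_k=t_k(P'_{k-1}+\ell_kW)$, where $t_k\le1$ is maximal subject to $P'_k\preceq P_k$. By induction and \eqref{eq:delta},
\[
P'_{k-1}+\ell_kW\preceq P_{k-1}+\ell_kW\preceq e^{2\Delta_k}P_k .
\]
So step $k$ now costs $\frac d2\ln(1/t_k)\le d\Delta_k$ nats.

Each $P'_k$ has the form $aP_0+bW$. Since $P_k\succeq\rho I$, the nonzero coefficients lie in $[2^{-B'},2^{B'}]$ with $B'=(KL)^{O(1)}$. Round them down to powers of $1+\delta$, and restore $P_g$ at the end. Overestimate edge lengths by rationals within a factor $1+\delta$. This adds $O(dK\delta)$ to the information, and \eqref{eq:cert} holds with $\theta P_k[\lambda]$ in place of $P_k[\lambda]$.

Now search over the polynomially many tuples $(k,\text{vertex},a,b)$ for the cheapest draft with this property. Each face test is a pair of inequalities of degree at most two in $\lambda$, so it takes polynomial time in any dimension. Apply Lemma~\ref{le:draft} with $B=(KL)^{O(1)}$ and $\delta=\epsilon/(KL)^{O(1)}$. Since $1+\delta\le d$, the cost is at most $dJ+\epsilon\alpha$.

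(ii) We use the following theorem \cite{klm}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, there are no computable $\psi,\phi$ and no algorithm of running time $\phi(k)M^{O(1)}$ that finds a dominating set of size at most $\psi(k)$ in every $M$-vertex graph having one of size $k$.

Given $k$, choose $d=n+1$ with $n/2-1>3k\,r(d)$. Put $u_i=(1,i,\dots,i^{n-1})^\top$ and $\beta=1/(2nM^{2n})$. Make one stage for each vertex. Its options are the inequalities $u_i^\top Qu_i\le\beta$, for $i$ in the closed neighborhood of that vertex. Every selection thus names a dominating set. Apply Lemma~\ref{le:walls} with $p=\eta=1$.

A dominating set $D$ of size $k$ gives the admissible matrix $Q=(I+\sum_{i\in D}u_iu_i^\top/\beta)^{-1}$. Hadamard's inequality yields
\[
\Delta(I,Q)\le\tfrac k2\ln(1+nM^{2n}/\beta)\le k\ln(1/\beta).
\]
The resulting chain is a $(K,\rho)$-chain with $K=O(M)$ and $\rho$ of polynomial bit length. So the assumed algorithm returns a chain of cost at most $3k\,r(d)\,\alpha\ln(1/\beta)$.

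Suppose the selection of this chain named $n$ distinct vertices. Their vectors $u_i$ form a Vandermonde matrix with nonzero integer determinant. By Hadamard's inequality, every admissible $Q$ would have $\det Q\le\beta^n$. The chain would then cost at least $(n/2-1)\alpha\ln(1/\beta)$, a contradiction. Hence the chain reveals a dominating set of size less than $n$, and $n$ depends only on $k$. \qed

\begin{thebibliography}{99}
\bibitem{pft} A. R. Pedram, R. Funada, and T. Tanaka, ``Gaussian belief space path planning for minimum sensing navigation,'' \emph{IEEE Trans. Robot.}, 2023. arXiv:2109.13976.
\bibitem{hs} J. Hershberger and S. Suri, ``An optimal algorithm for Euclidean shortest paths in the plane,'' \emph{SIAM J. Comput.}, 1999.
\bibitem{cr} J. Canny and J. Reif, ``New lower bound techniques for robot motion planning problems,'' in \emph{Proc. FOCS}, 1987.
\bibitem{pap} C. H. Papadimitriou, ``An algorithm for shortest-path motion in three dimensions,'' \emph{Inf. Process. Lett.}, 1985.
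\bibitem{zpt} V. Zinage, A. R. Pedram, and T. Tanaka, ``Optimal sampling-based motion planning in Gaussian belief space for minimum sensing navigation,'' arXiv:2306.00264, 2023.
\bibitem{pt} A. R. Pedram and T. Tanaka, ``A smoothing algorithm for minimum sensing path plans in Gaussian belief space,'' arXiv:2303.07326, 2023.
\bibitem{pr} S. Prentice and N. Roy, ``The belief roadmap: Efficient planning in belief space by factoring the covariance,'' \emph{Int. J. Robot. Res.}, 2009.
\bibitem{br} A. Bry and N. Roy, ``Rapidly-exploring random belief trees for motion planning under uncertainty,'' in \emph{Proc. ICRA}, 2011.
\bibitem{vitus} M. P. Vitus, W. Zhang, A. Abate, J. Hu, and C. J. Tomlin, ``On efficient sensor scheduling for linear dynamical systems,'' \emph{Automatica}, 2012.
\bibitem{bow} L. Blackmore, M. Ono, and B. C. Williams, ``Chance-constrained optimal path planning with obstacles,'' \emph{IEEE Trans. Robot.}, 2011.
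\bibitem{tanaka} T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, ``Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs,'' \emph{IEEE Trans. Autom. Control}, 2017.
\bibitem{ptsi} C. H. Papadimitriou and J. N. Tsitsiklis, ``The complexity of Markov decision processes,'' \emph{Math. Oper. Res.}, 1987.
\bibitem{sa} L. Shimanuki and B. Axelrod, ``Hardness of motion planning with obstacle uncertainty in two dimensions,'' \emph{Int. J. Robot. Res.}, 2021.
\bibitem{ye} L. Ye, N. Woodford, S. Roy, and S. Sundaram, ``On the complexity and approximability of optimal sensor selection and attack for Kalman filtering,'' \emph{IEEE Trans. Autom. Control}, 2021.
\bibitem{amp} E. M. Arkin, J. S. B. Mitchell, and C. D. Piatko, ``Bicriteria shortest path problems in the plane,'' in \emph{Proc. CCCG}, 1991.
\bibitem{vui} J. Vuillemin, ``A unifying look at data structures,'' \emph{Commun. ACM}, 1980.
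\bibitem{ren} J. Renegar, ``On the computational complexity and geometry of the first-order theory of the reals, I--III,'' \emph{J. Symbolic Comput.}, 1992.
\bibitem{chkx} J. Chen, X. Huang, I. A. Kanj, and G. Xia, ``Strong computational lower bounds via parameterized complexity,'' \emph{J. Comput. Syst. Sci.}, 2006.
\bibitem{pw} M. P\u{a}tra\c{s}cu and R. Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. SODA}, 2010.
\bibitem{klm} Karthik C. S., B. Laekhanukit, and P. Manurangsi, ``On the parameterized complexity of approximating dominating set,'' \emph{J. ACM}, 2019.
\end{thebibliography}

\end{document}
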